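# A Simple Interactive Proof for Learning Heavy Fourier Characters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gur, Jahanara, Khodabandeh, Rajgopal, Salamatian and Shinkar (STOC 2024) showed that an efficient, untrusted prover can help a verifier learn the $t$ heaviest Fourier characters of an $n$-bit Boolean function from a number of random examples that does not depend on $n$. We revisit this theorem.

- We give a short proof. The prover lists all the non-negligible characters, and the verifier checks that they account for almost the whole fourth moment of the spectrum. We need neither a partition of the spectrum nor a general query-to-sample reduction.
- The protocol has two messages instead of three, and its sample complexity is independent of both $n$ and $t$.

## 1 Introduction

How can one be convinced that a list of Fourier characters leaves out nothing important? Given membership queries to a Boolean function $f$, the Goldreich-Levin algorithm [GL89, KM93] finds every character that correlates well with $f$. A party that sees only uniformly random examples $(x,f(x))$ can easily confirm that the listed characters are heavy. Its difficulty is to rule out a heavier one among the exponentially many that were not listed.

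Goldwasser, Rothblum, Shafer and Yehudayoff [GRSY21] addressed this problem when they introduced *PAC-verification*. In their interactive Goldreich-Levin protocol, a verifier with random examples is helped by an untrusted prover with membership queries. The number of examples grows polynomially with the number of variables $n$.

Gur et al. [GJK+24] removed the dependence on $n$. This is the first main theorem of their paper (Theorem 1.1, stated formally as Theorem 4.1), and it is the theorem we reprove. Their results on circuits, juntas and unbounded provers are separate, and we do not treat them.

### 1.1 Our Results

Call a set of characters *$\epsilon$-top* if no coefficient outside it exceeds a coefficient inside it, in absolute value, by more than $\epsilon$.

**Theorem 1.1** (Learning heavy Fourier characters; see Theorem 3.1 for a formal statement). *There is a two-message interactive proof for finding an $\epsilon$-top set of $t$ characters of any $n$-bit Boolean function, with error probability $0.1$, in which the verifier draws $\widetilde O(1/\epsilon^8)$ random examples. Both parties run in time $\mathrm{poly}(n,t,1/\epsilon)$. The honest prover only runs the Goldreich-Levin algorithm once and labels the points it receives.*

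Soundness uses only Parseval's identity and Hoeffding's inequality. As in [GJK+24], the Goldreich-Levin algorithm serves only to make the honest prover efficient.

### 1.2 Technical Overview

**Overview of the proof in [GJK+24].** There, the prover sends just the $t$ claimed characters, and the verifier must find out how large the remaining coefficients are. The proof has three stages.

1. The spectrum is partitioned into the cosets of a random subspace, as in [GOS+11]. The partition is shown to isolate the heavy characters, and the largest coefficient of each coset is estimated from that coset's sum of fourth powers.
2. A verifier with membership queries compares these estimates with the prover's characters.
3. A general reduction removes the queries by repeating that protocol, with a random example embedded in each repetition. Applying it requires an embedding lemma for linear query patterns.

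**Checking a longer list.** We ask the prover for more, namely a list $L$ containing every character whose coefficient has magnitude at least $\epsilon^2/20$. This stronger claim is easier to check, because it suffices to estimate one number:

$$\mathsf{tail}(L)=\sum_{\gamma\notin L}\hat f(\gamma)^4=\sum_{\gamma}\hat f(\gamma)^4-\sum_{\gamma\in L}\hat f(\gamma)^4 .$$

An honest list has tail at most $\epsilon^4/400$, by Parseval's identity. A list that omits a coefficient of magnitude above $\epsilon/2$ has tail above $\epsilon^4/16$. The verifier can estimate the listed coefficients from its own examples, so once it knows that the tail is small, it can select the top $t$ itself.

**Estimating the fourth moment.** It remains to estimate $\sum_\gamma \hat f(\gamma)^4$. This is the mean of $f(x_1)f(x_2)f(x_3)f(x_4)$ over quadruples that sum to zero. Three random examples and their sum form such a quadruple, and the verifier knows three of its four labels. It places the sum in a secret random position and asks the prover for all four labels. The positions are symmetric, so each quadruple on which the prover lies exposes it with probability at least $3/4$. The prover can therefore lie on only a few quadruples, which barely moves the average.

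**Discussion.** Subtracting the listed characters makes it unnecessary to isolate them, so the partition and the coset estimates disappear. The only statistic that relies on the prover's labels is a single average, so the general reduction disappears too. The price is that the prover runs Goldreich-Levin at threshold $\Theta(\epsilon^2)$ rather than $\Theta(\epsilon)$. This stays within the polynomial bounds of the original theorem.

### 1.3 Related Work

The protocol closest to ours in structure is due to Caro, Hinsche, Ioannou, Nietner and Sweke [CHI+24]. Their prover also lists the non-negligible characters, and their verifier compares the *squared* Fourier weight of the list with a total that is known in advance. This needs a promise that the spectrum is concentrated on few characters, since otherwise even an honest list may miss most of the weight. With fourth powers no promise is needed, but the total is unknown and must be obtained through interaction.

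The use of fourth powers for this problem comes from [GJK+24], who apply them inside each coset. Lemma 3.2 below consists of standard facts about the Gowers $U^2$ norm (see [Gow01, O'D14]). Hiding known examples among the points sent to a prover is also an established technique. It is used in [GRSY21, GR22, GJK+24], and a related hiding protocol appears in [BT06]. Our contribution is the observation that one global fourth-moment check certifies the list for every Boolean function.

Other work on PAC-verification concerns statistical algorithms [MS23, NK26] and connections with distribution testing [BDF26]. A study of PAC-verification under persistent noise is reported in [CMP26], though we have not been able to consult that study. We know of no proof of the present theorem other than the one in [GJK+24].

### 1.4 Future Directions

- We have not optimised the dependence on $\epsilon$. How far can it be improved without lengthening the proof?
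- Do higher Gowers norms give an equally simple way to verify the quadratic structure of a function?

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $x\sim S$ for a uniformly random element of a finite set $S$.

**Fact 2.1** (Hoeffding's inequality [Hoe63]). *The average of $m$ independent, identically distributed $\pm1$ random variables differs from its expectation by more than $\eta$ with probability at most $2e^{-m\eta^2/2}$.*

### 2.1 Interactive Proofs for Learning

We use the model of [GRSY21, GJK+24]. A function $f:\mathbb F_2^n\to\{-1,1\}$ is fixed. The verifier $V$ has private coins, and privately draws independent *random examples* $(x,f(x))$ with $x\sim\mathbb F_2^n$. The honest prover has *membership queries*, meaning that it may evaluate $f$ anywhere. A dishonest prover may know all of $f$ and have unlimited computational power. We write $\langle P,V\rangle$ for the verifier's output when it interacts with $P$, and $\bot$ for rejection.

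### 2.2 Fourier Analysis of Boolean Functions

We identify $\gamma\in\mathbb F_2^n$ with the character $\chi_\gamma(x)=(-1)^{\sum_i\gamma_ix_i}$, which satisfies $\chi_\gamma(x+y)=\chi_\gamma(x)\chi_\gamma(y)$. The Fourier coefficients of $f$ are $\hat f(\gamma)=\mathbf E_x[f(x)\chi_\gamma(x)]$, and $f=\sum_\gamma\hat f(\gamma)\chi_\gamma$. Since $f$ takes values $\pm1$, Parseval's identity reads $\sum_\gamma\hat f(\gamma)^2=1$.

**Definition 2.2** ($\epsilon$-top set [GJK+24]). A set $\Lambda\subseteq\mathbb F_2^n$ is *$\epsilon$-top* for $f$ if $|\hat f(\alpha)|\le|\hat f(\beta)|+\epsilon$ whenever $\alpha\notin\Lambda$ and $\beta\in\Lambda$.

**Fact 2.3** (Goldreich-Levin algorithm [GL89, KM93]; see [O'D14, Section 3.5]). *There is a randomised algorithm that, given $\tau,\delta\in(0,1)$ and membership queries to $f$, runs in time $\mathrm{poly}(n,1/\tau,\log(1/\delta))$. With probability at least $1-\delta$, it outputs a set of size at most $4/\tau^2$ that contains every $\gamma$ with $|\hat f(\gamma)|\ge\tau$.*

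## 3 A Two-Message Interactive Goldreich-Levin Protocol

This section proves the following theorem.

**Theorem 3.1** (Formal version of Theorem 1.1). *There is an interactive protocol that takes $\epsilon,\delta\in(0,1)$ and $t\in[2^n]$, and in which, for every $f:\mathbb F_2^n\to\{-1,1\}$, the verifier $V$ outputs either $\bot$ or a subset of $\mathbb F_2^n$ of size $t$. Its parameters are*

$$\left[\begin{array}{rl}
\textsf{input access type:}&\textsf{random examples}\\
\textsf{sample complexity:}&O\big(\epsilon^{-8}\log\frac{2}{\epsilon\delta}\big)\\
\textsf{communication complexity:}&O\big(n\,\epsilon^{-8}\log\frac{2}{\epsilon\delta}\big)\\
\textsf{number of messages:}&2\\
\textsf{verifier's running time:}&\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))\\
\textsf{prover's running time:}&\mathrm{poly}(n,1/\epsilon,\log(1/\delta))
\end{array}\right],$$

*and it has the following guarantees.*

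- **Completeness:** *For the honest prover $P^*$, the output $\langle P^*,V\rangle$ is an $\epsilon$-top set with probability at least $1-\delta$.*
- **Soundness:** *For every prover $P$, the probability that $\langle P,V\rangle$ is neither $\bot$ nor an $\epsilon$-top set is at most $\delta$.*

Theorem 4.1 of [GJK+24] asks for an $\epsilon/3$-top set in the completeness condition and an $\epsilon$-top set in the soundness condition. It allows error probability $\delta+o(1)$, three messages, and $\mathrm{poly}(t,1/\epsilon,\log(1/\delta))$ examples. Running our protocol with $\epsilon/3$ in place of $\epsilon$ gives that theorem in full, including its time and communication bounds, and without the $o(1)$ term.

### 3.1 The Fourth Moment of the Spectrum

For $L\subseteq \mathbb F_2^n$, put

$$M=\sum_{\gamma\in\mathbb F_2^n}\hat f(\gamma)^4,\qquad \mathsf{tail}(L)=\sum_{\gamma\notin L}\hat f(\gamma)^4 .$$

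Let $Z$ be the set of quadruples $(x_1,x_2,x_3,x_4)\in(\mathbb F_2^n)^4$ with $x_1+x_2+x_3+x_4=0$. Any choice of points in three fixed positions extends to exactly one element of $Z$. Hence three independent uniform points, with their sum in the remaining position, form a uniform element of $Z$.

**Lemma 3.2.**

1. $M=\mathbf E_{(x_1,\dots,x_4)\sim Z}[f(x_1)f(x_2)f(x_3)f(x_4)]$.
2. *If $\mu=\max_{\gamma\notin L}|\hat f(\gamma)|$, with $\mu=0$ when $L=\mathbb F_2^n$, then $\mu^4\le\mathsf{tail}(L)\le\mu^2$.*

*Proof.* For the first item, expand the last factor and use the independence of $x,y,z\sim\mathbb F_2^n$:

$$\mathbf E\big[f(x)f(y)f(z)f(x+y+z)\big]=\sum_\gamma\hat f(\gamma)\,\mathbf E\big[f(x)\chi_\gamma(x)\cdot f(y)\chi_\gamma(y)\cdot f(z)\chi_\gamma(z)\big]=\sum_\gamma\hat f(\gamma)^4 .$$

For the second, $\mu^4\le\sum_{\gamma\notin L}\hat f(\gamma)^4\le\mu^2\sum_{\gamma\notin L}\hat f(\gamma)^2\le\mu^2$ by Parseval's identity. ∎

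### 3.2 The Protocol and Its Analysis

Set

$$\eta=\frac{\epsilon^4}{400},\qquad m=\left\lceil\frac{2}{\eta^2}\ln\frac{22}{\eta\delta}\right\rceil .$$

---

**Protocol 1: Learning the top $t$ Fourier characters**

**Function input:** $f:\mathbb F_2^n\to\{-1,1\}$, which the verifier sees through random examples.

**Explicit inputs:** $n,t,\epsilon,\delta$.

1. Independently for each $i\in[m]$, the verifier builds a quadruple $X_i=(x_{i1},\dots,x_{i4})$. It picks a secret position $j_i\sim[4]$, fills the other three positions with the points of three fresh examples, and puts their sum in position $j_i$. It sends $X_1,\dots,X_m$, without labels.

2. The prover returns a label $b_{ij}\in\{-1,1\}$ for each $(i,j)\in[m]\times[4]$, and a set $L\subseteq\mathbb F_2^n$ with $|L|\le4/\eta$.

3. The verifier rejects if the reply is not of this form, or if $b_{ij}\ne f(x_{ij})$ for some $i$ and some $j\ne j_i$.

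4. The verifier draws $m$ fresh examples $(y_k,f(y_k))$. It sets $c_\gamma=\frac1m\sum_{k=1}^m f(y_k)\chi_\gamma(y_k)$ for $\gamma\in L$, and regards $c_\gamma$ as $0$ for $\gamma\notin L$.

5. The verifier computes
$$\widetilde M=\frac1m\sum_{i=1}^m b_{i1}b_{i2}b_{i3}b_{i4},\qquad T=\widetilde M-\sum_{\gamma\in L}c_\gamma^4 .$$
It rejects if $T>11\eta$. Otherwise it outputs a set $\Lambda$ of $t$ characters with the largest values of $|c_\gamma|$, breaking ties arbitrarily.

---

Completeness and soundness both follow from one claim, which says that a prover cannot noticeably distort the estimates without being caught.

**Claim 3.3.** *For every prover, with probability at least $1-\delta/2$, either the verifier rejects in Step 3, or*

$$|c_\gamma-\hat f(\gamma)|\le\eta\ \text{ for all }\gamma\in L\qquad\text{and}\qquad|T-\mathsf{tail}(L)|\le10\eta. \tag{1}$$

*Proof.* Whatever the value of $j_i$, the quadruple $X_i$ is uniform in $Z$. Thus $X_1,\dots,X_m$ are independent uniform elements of $Z$, and together they are independent of $(j_1,\dots,j_m)$. Let $p=e^{-m\eta^2/2}$, so that $p\le\eta\delta/22$. We bound the probabilities of three bad events.

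- *The true average $\overline M=\frac1m\sum_i\prod_jf(x_{ij})$ differs from $M$ by more than $\eta$.* By Lemma 3.2(1) and Fact 2.1, this has probability at most $2p$.

- *More than $\eta m$ quadruples receive a wrong label, yet Step 3 does not reject.* Condition on the quadruples and on the prover's coins. This fixes the reply, while the positions $j_i$ remain independent and uniform. A quadruple with a wrong label in position $j$ passes the check only if $j_i=j$. So the event has probability at most $4^{-\eta m}\le p$.

- *Step 4 is reached and $|c_\gamma-\hat f(\gamma)|>\eta$ for some $\gamma\in L$.* The examples of Step 4 are independent of $L$. By Fact 2.1 and a union bound, this has probability at most $(4/\eta)\cdot2p$.

These bounds sum to $3p+8p/\eta\le11p/\eta\le\delta/2$.

Suppose now that no bad event occurs and that Step 3 does not reject. The first part of (1) then holds. Each of the at most $\eta m$ mislabelled quadruples changes the average by at most $2/m$, so

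$$|\widetilde M-M|\le|\widetilde M-\overline M|+|\overline M-M|\le3\eta .$$

For $\gamma\in L$, write $a=\hat f(\gamma)$ and $c=c_\gamma$. Both lie in $[-1,1]$, and $|c-a|\le\eta$ gives $c^2\le2a^2+2\eta^2$. Therefore

$$|c^4-a^4|=|c-a|\,|c+a|\,(c^2+a^2)\le2\eta\,(3a^2+2\eta^2).$$

Summing over $L$, and using Parseval's identity, $|L|\le4/\eta$ and $\eta\le1/16$, we get

$$\Big|\sum_{\gamma\in L}c_\gamma^4-\sum_{\gamma\in L}\hat f(\gamma)^4\Big|\le6\eta+16\eta^2\le7\eta .$$

Since $\mathsf{tail}(L)=M-\sum_{\gamma\in L}\hat f(\gamma)^4$, it follows that $|T-\mathsf{tail}(L)|\le3\eta+7\eta=10\eta$. ∎

**Proof of Theorem 3.1.** We show that Protocol 1 has the stated properties.

**Soundness:** Suppose that (1) holds and the verifier outputs a set $\Lambda$. Then

$$\mathsf{tail}(L)\le T+10\eta\le21\eta<(\epsilon/2)^4 .$$

By Lemma 3.2(2), every $\gamma\notin L$ has $|\hat f(\gamma)|\le\epsilon/2$, and for these $\gamma$ we have $c_\gamma=0$. Together with the first part of (1), this shows that $|c_\gamma-\hat f(\gamma)|\le\epsilon/2$ for *every* $\gamma\in\mathbb F_2^n$. Hence, for $\alpha\notin\Lambda$ and $\beta\in\Lambda$,

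$$|\hat f(\alpha)|\le|c_\alpha|+\epsilon/2\le|c_\beta|+\epsilon/2\le|\hat f(\beta)|+\epsilon .$$

So $\Lambda$ is $\epsilon$-top. By Claim 3.3, the verifier outputs a set that is not $\epsilon$-top with probability at most $\delta/2$.

**Completeness:** The honest prover answers $b_{ij}=f(x_{ij})$. It obtains $L$ from Fact 2.3, with threshold $\tau=\sqrt\eta=\epsilon^2/20$ and failure probability $\delta/2$. If that algorithm succeeds, then $|L|\le4/\eta$, so Step 3 does not reject. Moreover, Lemma 3.2(2) gives $\mathsf{tail}(L)\le\tau^2=\eta$.

By Claim 3.3 and a union bound, with probability at least $1-\delta$ the algorithm succeeds and (1) holds. In that case $T\le11\eta$, so the verifier outputs a set. This set is $\epsilon$-top by the soundness argument above.

**Parameters:** The verifier draws $4m=O(\epsilon^{-8}\log\frac2{\epsilon\delta})$ examples. The two messages contain $4m$ points, $4m$ labels and at most $4/\eta$ characters, which is $O(nm)$ bits. To form $\Lambda$, the verifier sorts $L$ by $|c_\gamma|$ and, if $|L|<t$, adds the lexicographically first $t-|L|$ vectors outside $L$. Its running time is therefore $\mathrm{poly}(n,t,m)$. The honest prover makes $4m$ membership queries and one call to Fact 2.3, which takes time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ in total. ∎
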